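# On Hoeffding's inequality along a monotone Markov chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\{Y_i\}$ be a real-valued time series, and consider the sum of sub-Gaussian martingale differences $W_i$ over the times at which $Y_{i-1}$ lies in an interval. For a *fixed* interval this sum obeys Hoeffding's inequality. For an interval chosen *from the data* it can be of the order of the sample size. We show that this does not happen when $\{Y_i\}$ is a stochastically monotone Markov chain. The maximum over all intervals that contain a randomly selected observation, and at most $m$ observations in all, is then sub-Gaussian on the scale $\sqrt m$. The constants are universal, there is no logarithmic factor, and we assume no stationarity, recurrence, mixing or densities. As an application, we obtain the exact cube root rate for least squares in isotonic auto-regression.

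## 1 Introduction

The error of a least squares estimator is governed by weighted sums of the noise, with weights that are selected after the data have been seen. In auto-regression, the design points are themselves generated by that noise. A class of weights that is small on every fixed design may then be large.

Let $\mathcal F_0\subset\mathcal F_1\subset\dots$ be a filtration, and let $W_i$ be $\mathcal F_i$-measurable, with

$$\mathbf E(W_i|\mathcal F_{i-1})=0,\qquad \mathbf E(\exp[W_i^2/c^2]\,|\mathcal F_{i-1})\le 2,\qquad i\ge1. \tag{1.1}$$

Our starting point is the following pointwise inequality of van de Geer [16] (her Corollary 2.3).

**Theorem 1.1.** *If $g_i$ is $\mathcal F_{i-1}$-measurable for each $i$, then for all $a,b>0$,*

$$\mathbf P\Big(\sum_{i=1}^n g_iW_i\ge a\ \text{ and }\ \sum_{i=1}^n g_i^2\le b^2\Big)\le\exp\Big[-\frac{a^2}{16c^2b^2}\Big].$$

In [16], this is made uniform under a partitioning entropy condition, and applied to the model $\mathbf E(Y_i|\mathcal F_{i-1})=\theta_0(Y_{i-1})$ with $\theta_0$ smooth. The usual rate is obtained whatever the dynamics, because smooth classes can be covered in the supremum norm. Monotone functions cannot be covered in that norm, and for them least squares may even be inconsistent (Example 4.4). However, if $\theta_0$ is non-decreasing and the noise is i.i.d., then the dynamics preserve order. We ask whether this property alone restores the inequalities of the fixed design.

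Throughout, $Y_i$ is real-valued and $\mathcal F_i$-measurable. We suppose that, in its own filtration, $\{Y_i:i\ge0\}$ is a time-homogeneous Markov chain whose kernel $P$ is *monotone*:

$$y\mapsto P(y,(-\infty,x])\ \text{ is non-increasing for every }x. \tag{1.2}$$

The initial law is arbitrary, and $W_i$ may depend on the transition from $Y_{i-1}$ to $Y_i$. Fix $n\ge1$ and write

$$N(A)=\sum_{j=0}^{n-1}1\{Y_j\in A\},\qquad S(A)=\sum_{j=0}^{n-1}W_{j+1}1\{Y_j\in A\},$$

$$\Delta_j(m)=\sup\{|S(I)|:\ I\text{ an interval},\ Y_j\in I,\ N(I)\le m\},$$

with $\sup\emptyset=0$. The letter $C$ stands for a universal constant, which may change from line to line.

Our main result, Theorem 3.5, says that for all $m\ge1$ and $a>0$,

$$\frac1n\sum_{j=0}^{n-1}\mathbf P(\Delta_j(m)>a)\le C\exp\Big[-\frac{a^2}{Cc^2m}\Big]. \tag{1.3}$$

For the chain $Y_j=j$ this is the classical maximal form of Hoeffding's inequality, so only the constants can be improved. It is the absence of a factor $\log(n/m)$ in (1.3) that gives the rate $n^{-1/3}$, rather than $(\log n/n)^{1/3}$, in isotonic auto-regression.

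The process $S((-\infty,x])$ was studied for stationary ergodic series by Koul and Stute [10]. Uniform inequalities for empirical distribution functions of geometrically ergodic chains are in Kontorovich and Weiss [9]. Block, Rakhlin and Shetty [4] treat general classes, under a bound on the conditional densities of the design. For monotone chains, the theory that goes back to Dubins and Freedman [5] uses a splitting condition, which makes the chain forget its past. The nearest result we know that needs no such assumption is the inequality of Barlow and Yor [1] for local times. It controls the continuous-time analogue of $\sup_x|S((-\infty,x])|$ when $Y$ is a continuous martingale and $W$ is its increment.

Isotonic estimation with weakly dependent regressors is considered by Fokianos, Leucht and Neumann [7]. Bertail, Durot and Fernández [3] obtain pointwise rates for Harris recurrent designs, which need not be monotone. Their errors are centered given the whole design, which excludes auto-regression.

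Section 2 contains three facts about occupation times. In Section 3 we turn them into an entropy bound and prove (1.3). Section 4 gives the application, and shows that neither monotonicity nor homogeneity can be dropped.

## 2 Occupation times of a monotone chain

Put $\beta=n/(n+1)$, so that $\beta^j\ge1/e$ for $j\le n$. Let $\tau_A$ be the first $j\ge0$ with $Y_j\in A$, and define

$$G(y,A)=\sum_{j\ge0}\beta^jP^j(y,A),\qquad \mu(A)=\mathbf EG(Y_0,A),\qquad h(A)=\mathbf E\beta^{\tau_A}.$$

Both $G(y,\cdot)$ and $\mu$ have total mass $n+1$. We have $\mathbf EN(A)\le e\mu(A)$ and $\mathbf P(N(A)>0)\le eh(A)$. By the strong Markov property,

$$h(A)\inf_{y\in A}G(y,A')\le\mu(A'). \tag{2.1}$$

We first normalize $\mu$. Let $\zeta_i$ be i.i.d. uniform on $(0,1)$, independent of everything else, and adjoin $\zeta_0,\dots,\zeta_i$ to $\mathcal F_i$. This preserves (1.1). Put

$$\tilde Y_i=\mu((-\infty,Y_i))+\zeta_i\mu(\{Y_i\}).$$

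Almost surely $Y_i=\kappa(\tilde Y_i)$, where $\kappa$ is the quantile function of $\mu$. A step of $\tilde Y$ consists of applying $\kappa$, making a step of $P$, and applying the displayed transformation. Each of these preserves stochastic order. So $\tilde Y$ is a monotone chain on $[0,n+1]$, where we declare the end points, which are never visited, to be absorbing. Its measure $\mu$ is Lebesgue measure.

The inverse image of an interval under $\kappa$ is an interval, so it suffices to prove our inequalities for $\tilde Y$. *In Sections 2 and 3 we therefore assume that $\mu(A)=|A|$ is Lebesgue measure on $[0,n+1)$.*

For an interval $K$, let $K^<$ be the set of points to the left of $K$, and $K^\le=K^<\cup K$. We call a kernel $Q\le G$ a *monotone minorant* if its total mass does not depend on $y$, and $Q(y,A)$ is non-increasing in $y$ for every lower half-line $A$. The *width* of $K$ for $Q$ is

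$$\omega(K)=\sup_{y\in K}Q(y,K^\le)-\inf_{y\in K}Q(y,K^<).$$

Thus $Q(y,K)\le\omega(K)$ for $y\in K$. On passing to a subinterval, the supremum does not increase and the infimum does not decrease.

For $Q=G$, an interval can have a large width although the chain spends little time in it. The first lemma repairs this by removing a small part of $G$. Its proof follows an interval backwards in time, as in the duality of Siegmund [15] and the evolving sets of Morris and Peres [12].

**Lemma 2.1.** *Let $B$ be an interval and $\eta>0$. There is a monotone minorant $Q$ with the following properties.*

(i) *If $u,v\in B$ and $0\le v-u\le\eta$, then $\omega([u,v])\le G(u,B)+G(v,B)$.*

(ii) *For any countable family of disjoint intervals $K\subset B$,*

$$\sum_K\big|\{y\in K:\ G(y,K)>2Q(y,K)\}\big|\le2\eta.$$

*Proof.* Only the law of the chain matters. Using the quantile functions of $P(y,\cdot)$, we may take $Y_i=f_i(Y_{i-1})$, where the $f_i$ are i.i.d. non-decreasing maps, independent of $Y_0$. Write $w_{i,j}=f_j\circ\dots\circ f_{i+1}$, with $w_{j,j}$ the identity. Then

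$$Q(y,A)=\sum_{j\ge0}\beta^j\,\mathbf P\big(w_{0,j}(y)\in A,\ |w_{0,j}^{-1}B|>\eta\big)$$

is a monotone minorant.

For (i), note that

$$\omega([u,v])=Q(u,(-\infty,v])-Q(v,(-\infty,u))=\sum_j\beta^j\,\mathbf P\big(w_{0,j}(u)\le v,\ w_{0,j}(v)\ge u,\ |w_{0,j}^{-1}B|>\eta\big).$$

On the last event, $w_{0,j}(u)$ or $w_{0,j}(v)$ is in $B$. Otherwise the first would lie to the left of $B$ and the second to the right, so that $w_{0,j}^{-1}B\subset(u,v)$. This proves (i).

Call time $j$ *exceptional* if $Y_j\in B$ and $|w_{i,j}^{-1}B|\le\eta$ for some $i\le j$. Let $B_t=(f_1\circ\dots\circ f_t)^{-1}B$, and let $\sigma$ be the first $t\ge0$ with $|B_t|\le\eta$. Reversing the order of $f_1,\dots,f_j$ shows that

$$\mathbf P(j\text{ is exceptional})=\mathbf P(\sigma\le j,\ Y_0\in B_j).$$

Given $f_1,\dots,f_\sigma$, the point $f_{\sigma+1}\circ\dots\circ f_{\sigma+s}(Y_0)$ has the law of $Y_s$. Therefore

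$$\sum_j\beta^j\,\mathbf P(j\text{ is exceptional})=\mathbf E\big(\beta^\sigma\mu(B_\sigma)1\{\sigma<\infty\}\big)\le\eta. \tag{2.2}$$

Now let $X$ be the subset of $K$ that appears in (ii), and let $\tau=\tau_X$. Then

$$|X|\le\mathbf E\beta^\tau G(Y_\tau,K)\le2\,\mathbf E\beta^\tau(G-Q)(Y_\tau,K)=2\,\mathbf E\sum_{j\ge\tau}\beta^j1\{Y_j\in K,\ |w_{\tau,j}^{-1}B|\le\eta\}.$$

The times counted on the right are exceptional. Sum over $K$ and use (2.2). □

The next lemma reduces the width by a fixed factor. The partition may be infinite, but the chain sees only a few of its members.

**Lemma 2.2.** *Let $Q$ be a monotone minorant, and $K$ an interval of width $\omega>0$. Then $K$ can be partitioned into intervals, called its children, each of which is a point or has width at most $2\omega/3$. This can be done so that, for the chain started at any $y$, the expected number of children visited up to time $n$ is at most*

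$$2+45e\,G(y,K)/\omega.$$

*Proof.* Let $a=\inf_{y\in K}Q(y,K^<)$. Let $p(y)$ and $q(y)$ be the smallest $x$ at which $Q(y,(-\infty,x])$ reaches $a+\omega/3$ and $a+2\omega/3$, respectively. Both are non-decreasing in $y$, and $J_y=[p(y),q(y)]$ satisfies $Q(y,J_y)\ge\omega/3$. An interval $K'\subset K$ has width at most $2\omega/3$ as soon as

$$p(y)\text{ is left of }K'\text{ for all }y\in K',\quad\text{or}\quad q(y)\text{ is right of }K'\text{ for all }y\in K'. \tag{2.3}$$

Indeed, in the first case the infimum in the definition of $\omega(K')$ is at least $a+\omega/3$. In the second case the supremum is at most $a+2\omega/3$.

The points $y\in K$ with $p(y)$ left of $K$ form one child. The remaining points with $q(y)$ right of $K$ form another. Both satisfy (2.3). What is left is an interval $K_0$ on which $J_y\subset K$.

Choose a maximal pairwise disjoint subfamily of $\{J_y:y\in K_0\}$, and let $Z$ be the set of end points of its members. Since $p$ and $q$ are non-decreasing, no $J_y$ lies in the interior of another. Hence each $J_y$, $y\in K_0$, meets one or two members of the subfamily, and contains between one and four points of $Z$.

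Let $z(y)$ be the least of these points. It is also the least point of $Z\cap[p(y),\infty)$, so $z(\cdot)$ is non-decreasing. Split each level set $\{y\in K_0:z(y)=z\}$ into its parts below $z$, at $z$, and above $z$. These are the other children. Each is a point or satisfies (2.3).

Let $\chi_i=1$ if $Y_i$ enters one of the level sets for the first time, and $\chi_i=0$ otherwise. Given $x$, the function $z(\cdot)$ takes at most five values on $\{y\in K_0:x\in J_y\}$. To see this, note that a value above $x$ must be the least point of $Z\cap[x,\infty)$. Any finite set of values not exceeding $x$ lies in the interval $J_y$ that produces the smallest of them, so there are at most four such values. By the Markov property,

$$\frac\omega3\,\mathbf E_y\sum_i\beta^i\chi_i\le\mathbf E_y\sum_i\chi_i\sum_{j\ge i}\beta^j1\{Y_j\in J_{Y_i}\}\le5G(y,K).$$

Each level set accounts for at most three children, and the result follows. □

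We also need a partition into about $n/M$ visited intervals, in which most observations have not much more than $M$ companions. Call an interval *dyadic* if it arises from $[0,n+1)$ by repeated halving into half-open intervals. For $0<M\le n+1$, let $\mathcal B_M$ be the family of maximal dyadic intervals with $|B|\le Mh(B)$. Then

$$|B|/M\le h(B)\le2|B|/M,\qquad B\in\mathcal B_M. \tag{2.4}$$

The upper bound holds because the dyadic parent of $B$ fails the defining inequality. If $B$ has no parent, then $M=n+1$ and the bound is clear. The *blocks at scale $M$* are the members of $\mathcal B_M$, together with the single points that they do not cover.

**Theorem 2.3.** *The expected number of blocks at scale $M$ visited before time $n$ is at most $3e(n+1)/M$. Moreover, for every integer $L\ge1$,*

$$\sum_{B\in\mathcal B_M}\big|\{y\in B:\ G(y,B)>L^4M\}\big|\le\frac{Cn}{L}. \tag{2.5}$$

*Proof.* By (2.4), the members of $\mathcal B_M$ contribute at most $2e(n+1)/M$ to the first count. At every depth, the uncovered points lie in dyadic intervals $B$ with $h(B)<|B|/M$. By Fatou's lemma they contribute at most $e(n+1)/M$.

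To prove (2.5), we first compare two scales $M\le M'\le n+1$. Each member of $\mathcal B_M$ lies in a member of $\mathcal B_{M'}$. Fix $B'\in\mathcal B_{M'}$ and $T,T'>0$. Let $X$ be the set of $y\in B'$ that lie in some $B\in\mathcal B_M$ with $G(y,B)>T$, and for which $G(y,B')\le T'$. We claim that

$$|X|\le|B'|\Big(\frac2L+\frac{10LM}{M'}+\frac{160LMT'}{T^2}\Big). \tag{2.6}$$

Cut $B'$ into $L$ pieces of length $\eta=|B'|/L$, and take $Q$ from Lemma 2.1 for $B'$ and $\eta$. Call $B\in\mathcal B_M$, $B\subset B'$, *marked* if it contains a point $y_B$ with $Q(y_B,B)>T/2$ and $G(y_B,B')\le T'$. By Lemma 2.1(ii) and (2.4),

$$|X|\le2\eta+M\sum_{B\text{ marked}}h(B). \tag{2.7}$$

At most $L$ marked intervals meet more than one piece, and each has $h(B)\le h(B')$. Consider now any finite collection of marked intervals inside a single piece.

At most two of them contain a point $y$ with $G(y,B')\le T/4$. Otherwise some marked $B$ would lie between two such points, and Lemma 2.1(i) would give $Q(y_B,B)\le T/2$. By (2.1), all the others satisfy

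$$h(B)\le4|B'|/T. \tag{2.8}$$

Set aside the leftmost and the rightmost interval of the collection, and let $u$ and $v$ be their points $y_B$. For every remaining $B$, the range $[Q(y_B,B^<),Q(y_B,B^\le)]$ has length more than $T/2$. It lies in $[Q(v,(-\infty,u)),Q(u,(-\infty,v])]$, which has length at most $2T'$ by Lemma 2.1(i). So it contains one of at most $8T'/T$ segments $[rT/4,(r+1)T/4]$ with $r$ an integer. Choose one such $r$ for each $B$, and group the intervals by $r$.

Let $B_-,B,B_+$ be consecutive members of a group, and let $H$ be the convex hull of $B_-\cup B_+$. For *every* $y\in B$, monotonicity gives

$$G(y,H)\ge Q(y,H)\ge Q(y_{B_+},B_+^\le)-Q(y_{B_-},B_-^<)\ge T/4.$$

Hence $h(B)\le4|H|/T$ by (2.1). Within a group, these hulls cover each point of $B'$ at most three times. Using (2.8) for the first and last member, we find that a group contributes at most $20|B'|/T$ to the sum in (2.7), apart from the two possible exceptions to (2.8).

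So a piece contributes at most $4h(B')+160|B'|T'/T^2$. Since $h(B')\le2|B'|/M'$, this proves (2.6).

Now put $M_0=M$, and for $s\ge0$,

$$L_s=2^sL,\qquad M_{s+1}=L_s^2M_s,\qquad T_s=L_s^4M_s.$$

Stop at the first $s^*$ with $T_{s^*}\ge n+1$. For $s<s^*$ we have $M_{s+1}\le T_s<n+1$. For $y$ counted in (2.5), let $B_s(y)$ be the member of $\mathcal B_{M_s}$ that contains $y$. The inequality $G(y,B_s(y))>T_s$ holds for $s=0$ and fails for $s=s^*$. So it holds at some $s$ and fails at $s+1$.

Apply (2.6) with $L_s,M_s,M_{s+1},T_s,T_{s+1}$, and sum over $B'$. Since $T_{s+1}=16L_s^6M_s$, the points belonging to a given $s$ have measure at most $Cn/L_s$. Sum over $s$. □

## 3 Uniform inequalities for sums over intervals

We use the following form of the lemma of Khas'minskii [8].

**Lemma 3.1.** *Let $\chi_j\in\{0,1\}$, $0\le j<n$, be adapted to a filtration $\{\mathcal H_j\}$, and let $R_i=\sum_{j>i}\chi_j$. If $\mathbf E(R_i|\mathcal H_i)\le b$ for all $i$, then for all $i$,*

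$$\mathbf E\big((1+\tfrac1{2b})^{R_i}\,\big|\,\mathcal H_i\big)\le2.$$

*Proof.* By successive conditioning, $\binom{R_i}{r}=\sum_{i<j_1<\dots<j_r}\chi_{j_1}\cdots\chi_{j_r}$ has conditional expectation at most $b^r$. Expand the power. □

The next theorem is a local bound on a partitioning entropy. The approximating sequences are not indicators of fixed half-lines. As with the sequential covers of Rakhlin, Sridharan and Tewari [13] and the experts of Ben-David, Pál and Shalev-Shwartz [2], they find out where the threshold is while the chain runs, with the help of a short piece of advice.

**Theorem 3.2.** *Let $B\subset[0,n+1)$ be an interval of positive length, and let $M>0$ satisfy $h(B)\le2|B|/M$. For each integer $l\ge1$ there is a family $\mathcal G_l$ of at most $e^{Cl}$ sequences*

$$g_j=g_j(Y_0,\dots,Y_j)\in\{0,1\},\qquad 0\le j<n,$$

*which vanish when $Y_j\notin B$, and an event $F_l$ with $\mathbf P(F_l^c)\le Ce^{-l}|B|/M$, such that on $F_l$ the following holds. For every lower half-line $A$, some $g\in\mathcal G_l$ differs from $1\{Y_j\in A\cap B\}$ for at most $C4^{-l}M$ indices $j$.*

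*Proof.* Write $\pi=|B|/M$, $L=16^l$ and $d=16l$. Only times $j<n$ are considered.

*The cells.* Cut $B$ into $L$ pieces of length $\eta=|B|/L$, and take $Q$ from Lemma 2.1. Let $U=\{y\in B:G(y,B)\le LM\}$. For each piece that meets $U$, call the convex hull of its intersection with $U$ a *root*. A root is an increasing union of intervals $[u,v]$ with $u,v\in U$. By Lemma 2.1(i) and a passage to the limit, its width is at most $2LM$.

The roots are the cells of generation $0$. Apply Lemma 2.2 repeatedly to obtain generations $1,\dots,d$. A point, or a cell of width $0$, is its own only child. We call a cell *proper* if it is not a point. Each generation has only countably many proper cells, so all the quantities below are measurable. Since $(3/2)^{16}>512$, the proper cells of generation $d$ have width at most $M/L$.

Call $y\in U$ *regular* if $G(y,K)\le2Q(y,K)$ for every proper cell $K\ni y$. For such $y$ and $K$,

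$$1\le G(y,K)\le2\omega(K). \tag{3.1}$$

By (2.1), $B\setminus U$ is visited with probability at most $e\pi/L$. By Lemma 2.1(ii), the irregular points of $U$ have measure at most $2(d+1)\eta$. Markov's inequality now shows that, outside an event of probability $Ce^{-l}\pi$,

$$\text{at most }4^{-l}M\text{ visits to }B\text{ are not regular.} \tag{3.2}$$

*The ranks.* A cell is *entered* at the first visit to one of its regular points. The *rank* of an entered child is its position among the children of its parent, in order of entry. Let $s(K)$ be the sum of the ranks of $K$ and its ancestors, the root excluded. This number is known at the time when $K$ is entered.

Let $K$ be a proper cell of generation less than $d$. At any time, condition on the next regular visit to $K$. By Lemma 2.2 and (3.1), the expected number of children of $K$ that are still to be entered is at most $2+90e<250$. Put $\lambda=1+1/500$. If $\nu$ children are entered in all, then Lemma 3.1 gives $\mathbf E\lambda^{\nu-1}\le2$, conditionally on the path up to the entry of $K$. Therefore

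$$\sum_{r=1}^\nu\lambda^r\le500\lambda^{\nu+1}$$

has conditional expectation at most $1000\lambda^2<e^7$. This bound also holds when $K$ is a point. By induction over the generations,

$$\mathbf E\sum_K\lambda^{s(K)}\le e^{7d}L\,\mathbf P(N(B)>0)\le Ce^{7d}L\pi, \tag{3.3}$$

where the sum is over the entered cells of generation $d$.

For a proper cell $K$ in this sum, let $R(K)$ be the number of regular visits after the entry. By (3.1) we have $2M/L\ge1$, and Lemma 3.1 applies with $b=6M/L$. Since $\log(1+1/(2b))\ge1/(2b+1)\ge L/(14M)$, and since (3.3) bounds the expected number of entered cells,

$$\mathbf E\sum_{K\text{ proper}}\exp\Big[\frac{LR(K)}{14M}\Big]\le Ce^{7d}L\pi.$$

Outside an event of probability $CLe^{-d}\pi\le Ce^{-l}\pi$, both sums are at most $e^{8d}$. Let $F_l$ be the event that this and (3.2) hold. On $F_l$, every entered cell of generation $d$ has $s(K)\le4010d$. Every proper one receives at most $114dM/L\le C4^{-l}M$ regular visits.

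*The sequences.* Given a root and a word of length $4010d$ in the letters $-,0,+$, define $g$ as follows. Keep a current cell, initially the root. If $Y_j$ is not a regular point, put $g_j=0$.

If $Y_j$ is regular, then as long as it lies in an unlabelled child of the current cell, label that child with the next letter. When the letter is $0$, make that child current. (Cells of generation $d$ have no children. If the word runs out, use $+$.) Then put $g_j=1$ if $Y_j$ is to the left of the current cell or in one of its children labelled $-$, and $g_j=0$ otherwise.

Let $\mathcal G_l$ consist of these sequences and of $1\{Y_j\text{ is regular}\}$. It has at most $L3^{4010d}+1\le e^{Cl}$ members.

Suppose that $F_l$ holds, and let $A$ be a lower half-line. If all regular visits are in $A$, then the last sequence will do, by (3.2). Otherwise, let $x$ be the smallest regular value visited outside $A$, and let $K$ be its cell of generation $d$. Take the root of $K$, and the word that labels each child $-$, $0$ or $+$ according as it is left of $K$, contains $K$, or is right of $K$.

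Each ancestor of $K$ is current from the time it is entered until the next one is, so its children are labelled in order of rank. Hence exactly $s(K)$ letters are used, and

$$g_j=1\{Y_j\text{ is regular},\ Y_j\in K^<\}.$$

This differs from $1\{Y_j\in A\cap B\}$ only at irregular visits to $B$, and at regular visits to $K$ below $x$. There are none of the latter if $K$ is a point. □

**Corollary 3.3.** *Let $B$ and $M$ be as in Theorem 3.2. There is a universal constant $C_1$ such that for all integers $k\ge1$ and all $m\ge4^{-k}M$,*

$$\mathbf P\big(|S(I)|>C_1c\sqrt{km}\ \text{ and }\ N(I)\le m\ \text{ for some interval }I\subset B\big)\le Ce^{-k}|B|/M.$$

*Proof.* Work on $\bigcap_{l\ge k}F_l$, and let $\|\cdot\|$ be the Euclidean norm. An interval $I\subset B$ is a difference of two sets $A\cap B$. So its indicator sequence is within squared distance $C4^{-l}M$ of a difference $g^l$ of two members of $\mathcal G_l$. Being integer-valued, it equals $g^l$ for large $l$. It is therefore equal to

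$$g^k+\sum_{l\ge k}(g^{l+1}-g^l).$$

If $N(I)\le m$, then $\|g^k\|^2\le Cm$ and $\|g^{l+1}-g^l\|^2\le C4^{-l}M$. There are at most $e^{Cl}$ possible terms with index $l$, and all of them vanish before $\tau_B$.

Apply Theorem 1.1 to each of these terms, conditionally on $\mathcal F_{\tau_B}$, with $b^2$ the bound on its squared norm and $a=Ccb\sqrt l$. The total probability of failure is at most $C\sum_{l\ge k}e^{-l}\,\mathbf P(\tau_B<n)\le Ce^{-k}|B|/M$. When there is no failure,

$$|S(I)|\le Cc\Big(\sqrt{km}+\sum_{l\ge k}\sqrt{l4^{-l}M}\Big)\le C_1c\sqrt{km}.\qquad\square$$

Taking for $B$ the whole state space gives a multiscale inequality, of the type known in white noise from Dümbgen and Spokoiny [6].

**Corollary 3.4.** *For $t\ge1$, with probability at least $1-Ce^{-t}$, all intervals $I$ with $N(I)\ge1$ satisfy*

$$|S(I)|\le Cc\sqrt{N(I)\Big(t+\log\frac n{N(I)}\Big)}.$$

*In particular, $\mathbf P(\sup_I|S(I)|>a)\le C\exp[-a^2/(Cc^2n)]$ for all $a>0$.*

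*Proof.* In Corollary 3.3, take $B=[0,n+1)$, $M=n+1$, $m=4^{-s}M$ and $k=s+\lceil t\rceil$. Sum the probabilities over $s\ge0$. For a given $I$, use the largest $s$ with $N(I)\le4^{-s}M$. □

The logarithm in Corollary 3.4 is the price for searching over all locations, and it is needed already for a fixed design. With the help of Theorem 2.3, we can remove it at a typical observation.

**Theorem 3.5.** *(Local Hoeffding inequality.) Assume (1.1) and (1.2). Then for all $m\ge1$ and $a>0$,*

$$\frac1n\sum_{j=0}^{n-1}\mathbf P(\Delta_j(m)>a)\le C\exp\Big[-\frac{a^2}{Cc^2m}\Big].$$

*Proof.* Let $L\ge2$ be an integer and $k=\lceil6\log L\rceil$. Call $j$ *bad* if $\Delta_j(m)>C_1c\sqrt{km}$. It suffices to show that the expected number of bad indices is at most $Cn/L$. If $Lm>n+1$, this follows from Corollary 3.3 with $B=[0,n+1)$ and $M=n+1$.

Otherwise, take $M=Lm$. Let $j$ be bad, as witnessed by an interval $I$, and let $B$ be the block at scale $M$ that contains $Y_j$. There are three cases.

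First, one of $B\cap(-\infty,Y_j]$ and $B\cap[Y_j,\infty)$ may hold at most $m$ observations. This happens for at most $2m$ indices per visited block. By Theorem 2.3, their expected number is at most $Cnm/M=Cn/L$. If this case does not occur, then $N(I)\le m$ forces $I\subset B$. Also, $B$ is then not a point, so $B\in\mathcal B_M$.

Second, we may have $G(Y_j,B)>L^4M$. By (2.5), the expected number of such indices is at most $Cn/L$.

In the remaining case, $Y_j$ lies in $U_B=\{y\in B:G(y,B)\le L^4M\}$, and the event $E_B$ of Corollary 3.3 occurs. That corollary applies by (2.4). By the Markov property,

$$\mathbf EN(U_B)^2\le2eL^4M\,\mathbf EN(U_B)\le2e^2L^4M|B|.$$

The Cauchy–Schwarz inequality gives

$$\mathbf E\big(N(U_B)1_{E_B}\big)\le C\big(L^4M|B|\big)^{1/2}\big(e^{-k}|B|/M\big)^{1/2}\le C|B|/L.$$

Sum over $B\in\mathcal B_M$. □

## 4 Application to isotonic auto-regression

We return to the original scale of the chain. Suppose that we observe $Y_0,\dots,Y_{n-1}$ and

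$$X_i=\theta_0(Y_{i-1})+W_i,\qquad i=1,\dots,n,$$

with $\theta_0$ non-decreasing. Auto-regression is the case $X_i=Y_i$. Let $\hat\theta_n$ minimize $\sum_i(X_i-\theta(Y_{i-1}))^2$ over all non-decreasing $\theta$. As in [16], we measure the error by

$$D_n^2(\hat\theta_n,\theta_0)=\frac1n\sum_{j=0}^{n-1}\big(\hat\theta_n(Y_j)-\theta_0(Y_j)\big)^2.$$

**Theorem 4.1.** *Assume (1.1) and (1.2), and let $V=\mathbf E\big(\max_{j<n}\theta_0(Y_j)-\min_{j<n}\theta_0(Y_j)\big)$. Then*

$$\mathbf ED_n^2(\hat\theta_n,\theta_0)\le C\Big(\frac{c^2V}{n}\Big)^{2/3}+\frac{Cc^2\log^2(en)}{n}.$$

*Proof.* We use the reduction to local averages that is standard for a fixed design (see Zhang [18], and Yang and Barber [17]). Let $\bar X[u,v]$ be the average response at the design points in $[u,v]$. At a design point $x$,

$$\hat\theta_n(x)=\max_{u\le x}\min_{v\ge x}\bar X[u,v]=\min_{v\ge x}\max_{u\le x}\bar X[u,v] \tag{4.1}$$

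(Robertson, Wright and Dykstra [14], Theorem 1.4.4).

For an integer $m\ge1$, let $A(x,m)$ be the supremum of $|S(I)|/N(I)$ over the intervals $I\ni x$ with $N(I)\ge m$. If $A(Y_j,m)>\epsilon$, then $\Delta_j(2^{s+1}m)>2^sm\epsilon$ for some $s\ge0$. Summing the bounds of Theorem 3.5, we find a universal $C_2\ge1$ with

$$\frac1n\sum_j\mathbf P(A(Y_j,m)>\epsilon)\le C\exp\Big[-\frac{m\epsilon^2}{C_2c^2}\Big].$$

Order the design as $x_1\le\dots\le x_n$. By (4.1),

$$\hat\theta_n(x_r)\le\theta_0(x_{r+m-1})+A(x_r,m),\qquad r\le n-m+1.$$

The increments $\theta_0(x_{r+m-1})-\theta_0(x_r)$ add up to at most $(m-1)(\theta_0(x_n)-\theta_0(x_1))$. There is a similar lower bound. So the expected fraction $\rho(\epsilon)$ of design points at which $|\hat\theta_n-\theta_0|>2\epsilon$ satisfies

$$\rho(\epsilon)\le\frac{2(m-1)}n\Big(1+\frac V\epsilon\Big)+C\exp\Big[-\frac{m\epsilon^2}{C_2c^2}\Big]. \tag{4.2}$$

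Let $\phi(z)=z\log(e/z)$ for $z\le1$, and $\phi(z)=1$ for $z>1$. This function is subadditive. Put $z=c^2(1+V/\epsilon)/(n\epsilon^2)$, and when $z<1$, take $m=1+\lfloor C_2c^2\epsilon^{-2}\log(1/z)\rfloor$ in (4.2). For every value of $z$ we obtain

$$\rho(\epsilon)\le C\phi(z)\le C\phi\Big(\frac{c^2V}{n\epsilon^3}\Big)+C\phi\Big(\frac{c^2}{n\epsilon^2}\Big).$$

Now $\mathbf ED_n^2=\int_0^\infty8\epsilon\rho(\epsilon)\,d\epsilon$. On the range $\epsilon^2\le C_2c^2\log(en)$, the two terms above integrate to at most $C(c^2V/n)^{2/3}$ and $Cc^2\log^2(en)/n$. Beyond this range, (4.2) with $m=1$ contributes at most $Cc^2/n$. □

The first term is the risk bound for a fixed design in [18], which is optimal up to a constant. The remainder has one logarithm more than in that case. We do not know whether this is necessary.

**Example 4.2.** (Additive noise.) Let $Y_i=\theta_0(Y_{i-1})+W_i$, with $\theta_0$ non-decreasing, and with $W_i$ i.i.d., independent of $Y_0$, and satisfying (1.1). Then (1.2) holds automatically. If $\theta_0$ takes values in $[0,1]$, the rate is $n^{-1/3}$, uniformly over $\theta_0$, the initial law, and all noise laws with a given $c$. The noise may be discrete, and the chain may be reducible.

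Unbounded $\theta_0$ are allowed as well. For the random walk, $V\le Cc\sqrt n$, and the rate is $n^{-1/6}$. This is the pointwise rate found in [3] for null recurrent designs of index $1/2$ with exogenous errors.

**Example 4.3.** (The transition kernel.) Let $\{Y_i\}$ be any monotone chain, with its natural filtration. Fix $z$ and take $X_i=1\{Y_i>z\}$. Then $\theta_0(y)=P(y,(z,\infty))$ is non-decreasing, $V\le1$, and (1.1) holds with $c=2$. Thus each of these transition probabilities is estimated along a single trajectory with $\mathbf ED_n^2\le Cn^{-2/3}$, under no assumption other than (1.2).

**Example 4.4.** (The conditions cannot be dropped.) Both constructions use the binary search familiar from Littlestone [11]. First let $W_i$ be independent symmetric signs, and $Y_i=Y_{i-1}-2^{-i}W_i$. Every transition is monotone, but the kernel depends on $i$. For $i\le n$, we have $Y_{i-1}>Y_n$ if and only if $W_i=1$. Hence $\mathbf ES((Y_n,\infty))=n/2$.

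Next, let $\delta_i=2^{-i-3}$, $R_0=3/8$ and $\varepsilon_0=1$. Given the past, let the sign $\varepsilon_i$ equal $1$ with probability $(R_{i-1}+\delta_i)/(2R_{i-1})\ge1/2$, and put

$$R_i=R_{i-1}-\varepsilon_i\delta_i,\qquad Y_i=\tfrac12+\varepsilon_iR_i.$$

Then $R_i\in(1/4,1/2)$ is an odd multiple of $\delta_i$, so $Y_i$ determines $i$ and $R_i$. Thus $\{Y_i\}$ is a homogeneous Markov chain in $[0,1]$. It satisfies $\mathbf E(Y_i|Y_0,\dots,Y_{i-1})=1/2$, so we have an auto-regression with $\theta_0\equiv1/2$ and bounded martingale noise.

For $i\le n$, we have $Y_{i-1}>1/2+R_n$ if and only if $\varepsilon_{i-1}=\varepsilon_i=1$. The expected number of such $i$ is at least $n/4$. They correspond to the largest design points, and their responses all exceed $3/4$. By (4.1), $\hat\theta_n>3/4$ at these points. Therefore $\mathbf ED_n^2(\hat\theta_n,\theta_0)\ge1/64$ for every $n$.

## Bibliography

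[1] M.T. Barlow and M. Yor: (Semi-)martingale inequalities and local times. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **55** 237–254, 1981.

[2] S. Ben-David, D. Pál and S. Shalev-Shwartz: Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*, 2009.

[3] P. Bertail, C. Durot and C. Fernández: Harris recurrent Markov chains and nonlinear monotone cointegrated models. arXiv:2407.05294, 2024.

[4] A. Block, A. Rakhlin and A. Shetty: On the performance of empirical risk minimization with smoothed data. arXiv:2402.14987, 2024.

[5] L.E. Dubins and D.A. Freedman: Invariant probabilities for certain Markov processes. *The Annals of Mathematical Statistics* **37** 837–848, 1966.

[6] L. Dümbgen and V.G. Spokoiny: Multiscale testing of qualitative hypotheses. *The Annals of Statistics* **29** 124–152, 2001.

[7] K. Fokianos, A. Leucht and M.H. Neumann: On integrated $L^1$ convergence rate of an isotonic regression estimator for multivariate observations. arXiv:1710.04813, 2017.

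[8] R.Z. Khas'minskii: On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and its Applications* **4** 309–318, 1959.

[9] A. Kontorovich and R. Weiss: Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. arXiv:1207.4678, 2012.

[10] H.L. Koul and W. Stute: Nonparametric model checks for time series. *The Annals of Statistics* **27** 204–236, 1999.

[11] N. Littlestone: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* **2** 285–318, 1988.

[12] B. Morris and Y. Peres: Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields* **133** 245–266, 2005.

[13] A. Rakhlin, K. Sridharan and A. Tewari: Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* **161** 111–153, 2015.

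[14] T. Robertson, F.T. Wright and R.L. Dykstra: *Order Restricted Statistical Inference.* Wiley, Chichester, 1988.

[15] D. Siegmund: The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. *The Annals of Probability* **4** 914–924, 1976.

[16] S.A. van de Geer: On Hoeffding's inequality for dependent random variables. In H. Dehling, T. Mikosch and M. Sørensen (Eds.) *Empirical Process Techniques for Dependent Data* 161–169. Birkhäuser, Boston, 2002.

[17] F. Yang and R.F. Barber: Contraction and uniform convergence of isotonic regression. arXiv:1706.01852, 2017.

[18] C.-H. Zhang: Risk bounds in isotonic regression. *The Annals of Statistics* **30** 528–555, 2002.
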